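# How to Control Loop Corrections on Both Sides of the Transition: the Many-Layer Diluted Ferromagnet above Four Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ising ferromagnet on a quenched random graph of finite connectivity built on $M$ copies of $\mathbb Z^d$. For $d\ge5$ and every sufficiently large fixed $M$, we prove that loops do not change the Bethe exponent of the ordered phase: the spontaneous magnetization is $(\beta-\beta_c)^{1/2+o(1)}$.

Under the same assumptions we determine the equation of state for $\beta\le\beta_c$ up to constants, including the critical isotherm $h^{1/3}$. We also show that, to order $1/M$, the critical temperature is the Bethe value plus an explicit one-loop correction.

## 1. Introduction

The Bethe approximation is the natural mean field theory for spin systems of finite connectivity, and it is asymptotically exact for ferromagnets on locally tree-like graphs [1]. Its status near the critical point of a finite-dimensional system is less clear, because loops of every length contribute there.

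Montanari and Rizzo [2] obtained the first loop correction from exact relations between cavity systems (see also [3]). For the pure Ising model, this correction shifts the critical temperature, and its effect on the susceptibility amplitude is finite only if $d>4$. Their motivation came from disordered systems and non-universal quantities. The $M$-layer construction [4, 5] later supplied a small parameter. These non-rigorous calculations suggest that, above four dimensions, loops move the transition but preserve the Bethe exponents.

Without disorder, mean field exponents are known for nearest-neighbor and spread-out models in $d>4$ [6–11]. The proofs use translation invariance of the individual sample. With quenched disorder the Harris criterion [12] predicts the same exponents, but every sample contains arbitrarily large regions that order before the bulk [13]. These regions matter most in the ordered phase, where the differential inequalities of [9, 14] probe unbounded volumes as the field is removed. We know of no published determination of the spontaneous magnetization exponent for a finite-range ferromagnet with independent quenched disorder in $d\ge3$.

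We consider the Erdős–Rényi version of the $M$-layer lattice. Each $x\in\mathbb Z^d$ is a *cell* of $M$ sites, and $[i]$ is the cell of the site $i$. Let $D$ be the step distribution of simple random walk, let $p_n=D^{*n}(0)$, and fix a mean degree $\gamma>1$. The numbers $\omega_{ij}$ of edges between pairs of sites are independent Poisson variables with means
$$\lambda_{ij}=\gamma D([i]-[j])/M .$$
The Boltzmann weight is
$$\exp\Big(\beta\sum_{\{i,j\}}\omega_{ij}\sigma_i\sigma_j+h\sum_i\sigma_i\Big),\qquad \sigma_i=\pm1 .$$
Infinite-volume averages are limits of free boxes. Put $m_i=\langle\sigma_i\rangle$, let $G(i,j)=\langle\sigma_i\sigma_j\rangle$ at $h=0$, and define
$$m(\beta,h)=\mathbb E\,m_i,\qquad \chi(\beta)=\mathbb E\sum_jG(i,j),\qquad \beta_c=\sup\{\beta:\chi(\beta)<\infty\}.$$
We write $t=\tanh\beta$, $\tau=\gamma t$ and $\tau_c=\gamma\tanh\beta_c$. The Bethe solution is critical at $\tau=1$. It has $\chi=1/(1-\tau)$, critical isotherm $m\asymp h^{1/3}$, and spontaneous magnetization of order $(\tau-1)^{1/2}$ [15].

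**Theorem.** *Let $d\ge5$ and $\gamma>1$. There are $M_0$ and $c>0$ such that the following holds for every $M\ge M_0$.*

*(a) For every $\epsilon>0$ and all $0<\delta\le1$,*
$$c_\epsilon\,\delta^{1/2+\epsilon}\le m(\beta_c+\delta,0^+)\le C\,\delta^{1/2}. \tag{1}$$

*(b) Uniformly in $\beta\le\beta_c$ and $0<h\le1$,*
$$m(\beta,h)\asymp\min\big\{h/(\beta_c-\beta),\ h^{1/3}\big\}. \tag{2}$$

*(c) Uniformly in $\beta<\beta_c$, one has $\chi(\beta)=(1+O(M^{-1/2}))/(\tau_c-\tau)$. Moreover*
$$\gamma\tanh\beta_c=1+\frac1M\sum_{n\ge2}p_n\,\frac{\gamma^{n+1}-1}{(\gamma-1)(\gamma^n+1)}+O(M^{-1-c}). \tag{3}$$

*The constants in (a) and (b) may depend on $M$.*

The main result is (a). It identifies the exponent, although we have not removed the $\epsilon$ from the lower bound. The layers must be coupled by independent edges: the random permutations of [4] are not covered.

The proof rests on a cavity inequality, by which any region can be emptied at a cost that is only polynomial in its size. In Section 2 we use it to control rare regions on all scales up to $\beta_c$. Section 3 derives the three parts of the theorem in reverse order. For the ordered phase we show that the critical estimates force every large cluster to touch the magnetized cluster many times. Halving the field then changes the magnetization by only a power of $h$, on average over the temperature.

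## 2. The general approach

Let $|x|$ be the sup norm and $e_p(x)=(1+|x|)^{-p}$. The box $\Lambda_L(x)$ consists of the cells within distance $L$ of $x$, or of their sites, and $\partial\Lambda_L(x)$ is its outer layer. We write $G_S$ for the system restricted to $S$, $G^S$ for the system with the edges inside $S$ deleted, and $G^{(i)}$ for the system with the edges at $i$ deleted. Set
$$u(i,y)=\sum_{j\in y}G(i,j),\qquad \Gamma(x,y)=\frac1M\sum_{i\in x}u(i,y),\qquad g(x)=\mathbb E\,\Gamma(0,x).$$
A subscript $s$ indicates the value of $\tau$. Functions on $\mathbb Z^d$ are identified with convolution matrices, and inequalities between matrices are entrywise. The change caused by adding an edge $kl$ is denoted by $\nabla_{kl}$.

Fix $\eta\in(0,10^{-3}]$, and put
$$a=d-2-\eta,\qquad b=\tfrac d2+\tfrac14,\qquad \kappa=(2d+1)/\eta,\qquad A=4d\kappa .$$
Let $\nu$ be the smallest even integer $\ge4d/\eta$. In this section $\tau\le\gamma^{1/4}$, so that $t\le\gamma^{-3/4}$ and $\gamma t^2\le\gamma^{-1/2}$. Constants do not depend on $M$ unless we say so.

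### Inequalities for one sample

We use the Griffiths, GHS and FKG inequalities freely. The one-edge cavity identity and the Mecke formula give
$$\nabla_{kl}\langle F\rangle=\frac{t\langle F;\sigma_k\sigma_l\rangle}{1+t\langle\sigma_k\sigma_l\rangle},\qquad \partial_\tau\mathbb E\langle F\rangle=\frac1\gamma\sum_{\{k,l\}}\lambda_{kl}\,\mathbb E\frac{\langle F;\sigma_k\sigma_l\rangle}{(1+t\langle\sigma_k\sigma_l\rangle)^2}. \tag{4}$$
At $h=0$, the Lebowitz inequality and Aizenman's tree bound [6] state that
$$\langle\sigma_i\sigma_j;\sigma_k\sigma_l\rangle=G(i,k)G(l,j)+G(i,l)G(k,j)-V, \tag{5}$$
with $0\le V\le2\sum_vG(i,v)G(j,v)G(k,v)G(l,v)$. In nonnegative fields, GHS gives
$$\langle\sigma_i;\sigma_k\sigma_l\rangle\le m_k\langle\sigma_i;\sigma_l\rangle+m_l\langle\sigma_i;\sigma_k\rangle,\qquad \langle\sigma_i;\sigma_k\rangle\le G(i,k). \tag{6}$$
GHS also makes magnetizations subadditive in nonnegative fields. Fixing to $+1$ the spins of a set $S\ni i$, or the spin $i$ alone, we obtain the cavity inequalities
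$$G(i,j)\le\sum_{k\in S}G^S(k,j), \tag{7}$$
$$G(i,j)\le 1_{i=j}+t\sum_l\omega_{il}\,G^{(i)}(l,j). \tag{8}$$

We also need the backbone expansion [6, 8] for general couplings $J\ge0$. Write $G(i,j)=Z^{-1}\sum_{\partial F=\{i,j\}}\prod_{F}\tanh J$, where $Z$ is the same sum over even subgraphs. Walk from $i$, always examining the unexamined edges at the current site in a fixed order and crossing the first one that belongs to $F$. A trajectory $\pi$ determines the set $\bar\pi$ of examined edges. If $\pi$ ends at $l$ without having met $j$ earlier, the subgraphs whose walk begins with $\pi$ have total weight $\rho(\pi)G^{\bar\pi}(l,j)$. Here the superscript means that $\bar\pi$ is deleted, and
$$\rho(\pi)=\prod_{\pi}\tanh J\Big/\Big\langle\prod_{kl\in\bar\pi}(1+\sigma_k\sigma_l\tanh J_{kl})\Big\rangle^{\bar\pi}. \tag{9}$$
By the Griffiths inequalities, $\rho(\pi)$ decreases in the couplings outside $\bar\pi$.

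Split $J=J'+J''$ into parallel edges, examine the $J''$ edges first, and stop on crossing one of them. With $G'$ the correlation for $J'$, this gives a Simon–Lieb inequality:
$$G(i,j)\le G'(i,j)+\sum_{k,l}G'(i,k)\tanh(J''_{kl})\,G(l,j). \tag{10}$$
A field is a coupling to a ghost spin $\mathfrak g$. Taking $j=\mathfrak g$ shows that (7) and (10) also apply to magnetizations.

### Inequalities for the disorder

We use three properties of Poisson variables.

**(P1)** If $0\le\nabla_{kl}F\le F_{kl}$ and $0\le\nabla_{kl}F'\le F'_{kl}$, with $F_{kl}$ and $F'_{kl}$ increasing, then $\operatorname{Cov}(F,F')\le\sum\lambda_{kl}\mathbb E[F_{kl}F'_{kl}]$.

Indeed, $\operatorname{Cov}(F,F')=\int_0^1\sum\lambda_{kl}\mathbb E[\nabla_{kl}F(\omega)\nabla_{kl}F'(\omega^r)]\,dr$, where $\omega^r$ keeps each edge with probability $r$ and adds fresh ones to restore the intensity [16, Ch. 20]. Condition on the kept edges and apply FKG.

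**(P2)** Let $F$ be increasing, and suppose that $\nabla_{kl}F\le c_{kl}$ on a nonempty decreasing event $\mathcal A$. If $\max c_{kl}\le\varrho r$ and $\sum\lambda_{kl}c_{kl}^2\le\varrho^2r^2$, with $\varrho\le1$, then
$$\mathbb P(\mathcal A,\ F>\mathbb EF+r)\le e^{-1/(3\varrho)}.$$

When $\mathcal A$ is the whole space this follows from Wu's inequality [17]. In general, apply that case to $\max\{F(\omega'):\omega'\le\omega,\ \omega'\in\mathcal A\}$. This function is at most $F$, equals $F$ on $\mathcal A$, and has increments in $[0,c_{kl}]$ everywhere.

**(P3)** For $p\ge2$,
$$\|F-\mathbb EF\|_p\le C_p\sum_{q\in\{2,p\}}\Big(\sum\lambda_{kl}\|\nabla_{kl}F\|_p^q\Big)^{1/q}.$$
This is the Burkholder–Rosenthal inequality for the Doob martingale of $F$, followed by the Jensen and Minkowski inequalities.

**Lemma 1.** *If $\gamma M(2R+3)^d\sum_{|x|=R}\mathbb E\,\Gamma_{\Lambda_R}(0,x)<\frac12$, then $g(z)\le M\,2^{-\lfloor|z|/(R+1)\rfloor}$ for all $z$.*

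*Proof.* Apply (10) with $J'$ the couplings inside $\Lambda_R$. Bound its last factor by (7) with $S=\Lambda_{R+1}$, which makes it independent of the other factors. For $|z|>R$ this gives $g(z)\le\frac12\max_{|y|\le R+1}g(z-y)$. Iterate, using $g\le M$. ∎

**Lemma 2.** *In a finite box with any intensities $\lambda'\le\lambda$, let $\mathcal A=\{\Gamma\le Ke_a\}$, where $K\ge1$. For every $p$,*
$$\|u(i,y)1_{\mathcal A}\|_p\le C_pK\,e_a([i]-y).$$

*Proof.* By (8), $u(i,y)\le1_{i\in y}+X$, where $X$ is compound Poisson given the cavity graph. Its cumulants $k_q=t^q\sum_l\lambda'_{il}u^{(i)}(l,y)^q$ are log-convex in $q$. Young's inequality therefore bounds its $p$-th moment by $2k_p+C_pk_1^p$. If $\mathcal A$ holds, it also holds in the cavity graph, and then $k_1\le CKe_a([i]-y)$.

Replace $e_a$ by the comparable function $\tilde e(x)=(r_0+|x|)^{-a}$, with $r_0$ so large that neighboring values have ratio at most $\gamma^{1/4}$. Let $n_p$ be the supremum of $\mathbb E[u^p1_{\mathcal A}]/(K\tilde e)^p$ over $i$, $y$ and $\lambda'$. The cavity graph is one of the models in this supremum, so $n_p\le C_p+4\gamma^{1-p/2}n_p$. This bounds $n_p$ for all large $p$. ∎

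### Rare regions

Our bootstrap hypothesis $\mathsf H(\tau,C)$ is that, for all $s<\tau$,
$$g_s\le Ce_a,\qquad \sum_x|x|^\nu g_s(x)\le C\chi_s^{2+\nu/2},\qquad (\tau-s)\chi_s\le C .$$
The first bound then holds at $s=\tau$ as well, since $g_s$ is left-continuous. A constant $C_0\ge1$ independent of $M$ will be fixed in Proposition 5.

A box $\Lambda$ of radius $L$ is *good* if $u_\Lambda(i,y)\le(ML)^\eta e_a([i]-y)$ throughout $\Lambda$, and all degrees within $\Lambda$ are at most $(ML)^\eta$.

For $\ell\ge M^{1/\eta}$ and $i\in x$, take for $J'$ in (10) the couplings inside $\Lambda_\ell(x)$ at the parameter $(\tau-\ell^{-2+4\eta})_+$. Put
$$P_\ell(i,l)=\sum_kG'(i,k)\tanh J''_{kl}.$$
The cell $x$ is *$\ell$-regular* if:

- $\Lambda_\ell(x)$ is good;
- the sites of $\Lambda_{\ell+1}(x)$ have degree at most $\ell^\eta$;
- $\sum_{i\in x}\sum_{k\in\partial\Lambda_\ell(x)}G'(i,k)\le\ell^{-2d}$.

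This is a decreasing event determined by the edges in $\Lambda_{\ell+2}(x)$. On it, for large $M$,
$$MP_\ell(i,l)\le Q_\ell([i]-[l]),\qquad Q_\ell(x):=\ell^{-2+9\eta}e_a(x)1_{|x|\le2\ell}. \tag{11}$$
Elementary convolution estimates give, for $p\in\{a,b\}$,
$$Q_\ell*e_p(x)\le C\ell^{10\eta}\min\{1,(1+|x|)/\ell\}^2e_p(x),\qquad \|Q_\ell\|_1\le C\ell^{10\eta}. \tag{12}$$

Under $\mathsf H(\tau,2C_0)$, Lemma 1 applies at the reduced parameter with $R=\lceil\ell^{1-\eta}\rceil$, because the quantity in its hypothesis is at most $CM\ell^{d+4-\nu\eta}$. Hence the last two conditions for regularity fail with probability at most $\exp(-\ell^{\eta/2})$.

**Proposition 3.** *Assume $\mathsf H(\tau,2C_0)$, with $M$ large. Then $\mathbb P(\Lambda_L\text{ is not good})\le(ML)^{-A}$ for every $L\ge1$. At fixed $M$ this probability is $O(L^{-A'})$ for every $A'$, uniformly in such $\tau$.*

*Proof.* Put $N=ML$ and $\eta_1=\eta^2/(6\kappa)$. The degree condition fails with probability smaller than any power of $N$, so only the bound on $u$ needs proof. There are two cases.

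- If $L\le M^{2\kappa/\eta}$, let $Q$ be the identity, $K=4C_0+2$, and $\mathcal R$ the sure event.
- Otherwise let $\ell=\lfloor L^{1/\kappa}\rfloor$, $Q=Q_\ell$, $K=\ell^{21\eta}$, and $\mathcal R$ the event that every cell of $\Lambda_L$ is $\ell$-regular.

*Step 1.* We claim that, for any intensities $\lambda'\le\lambda$ inside $\Lambda_L$ and any $A'$,
$$\mathbb P\big(\mathcal R,\ u\not\le KN^{\eta_1}e_a\big)\le C_{A'}N^{-A'}. \tag{13}$$
In the second case, (10) and (11) give $\Gamma_s\le\ell^{2\eta}e_a+Q\Gamma_s$ on $\mathcal R$, for all $s\le\tau$. Substituting the transpose of this inequality into it gives
$$\Gamma_s\le C\ell^{12\eta}e_a+Q\Gamma_sQ .$$

Fix $s$ and suppose that $\Gamma_s\le Ke_a$. By Lemma 2, the decreasing event $\{u_s\le KN^{\eta_1}e_a\}$ then holds, except with probability smaller than any power of $N$. Put $\psi=Q*e_a$ and $q=\sup\psi/e_a$. On this event, (4) and (5) show that $F=(Q\Gamma_sQ)(x,y)$ satisfies
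$$\nabla_{kl}F\le CK^2N^{2\eta_1}M^{-1}\,\psi(x-[k])\,\psi([k]-y).$$
One of the last two factors is at most $Cq\,e_a(x-y)$. So (P2) applies with $r=e_a(x-y)$ and
$$\varrho=CK^2N^{2\eta_1}q\,\|\psi\|_2\,M^{-1/2}.$$
In the first case $\varrho\le CM^{\eta-1/2}$. In the second, (12) gives $q\le C\ell^{10\eta}$ and $\|\psi\|_2\le C\ell^{10\eta-1/4}$, so $\varrho\le C\ell^{64\eta-1/4}$. In both cases $\varrho$ is at most a negative power of $N$.

Since $\mathbb EF\le2C_0q^2e_a(x-y)$, we conclude that on $\mathcal R$ the bound $\Gamma_s\le Ke_a$ implies $\Gamma_s\le\frac12Ke_a$, with negligible exceptional probability. Apply this along a grid of values of $s$ with spacing $N^{-3d}$, starting from $s=0$. Between grid points, use that $\partial_\beta G$ is at most the number of edges. A last application of Lemma 2 proves (13), and settles the first case.

*Step 2.* In the second case we use induction on $L$. A cell is irregular with probability at most $\ell^{-A}$, and cells at distance more than $2\ell+4$ are independent. The probability of finding $r$ such irregular cells in $\Lambda_L$ is at most $\ell^{-Ar/2}$. This is at most $N^{-A'}$ for a suitable constant $r=r(A')$.

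Otherwise there is a set $X$ of fewer than $r$ cells such that deleting the edges inside the boxes $\Lambda_{4\ell}(x)$, $x\in X$, makes every cell regular. For each fixed $X$, the resulting graph is a Poisson graph with smaller intensities. By (13) and a union bound over $X$, we may assume that it satisfies $u\le KN^{\eta_1}e_a$.

It remains to restore the deleted edges. Suppose $|x-y|\ge16r\ell$. Some annulus centered at $x$, of width at least $|x-y|/(2r)$, separates $x$ from $y$ and avoids the deleted boxes. Let $S_1$ consist of $x$ and the inner boxes, and $S_2$ of $y$ and the outer boxes. Applying (7) to $S_1$ and then to $S_2$ gives, for $i\in x$,
$$u(i,y)\le C_rM^2\ell^{2d}KN^{\eta_1}e_a(x-y)\le\ell^{2d+1}e_a(x-y).$$
For smaller $|x-y|$, the same bound follows from $u\le M$. Since $\ell^{2d+1}\le L^\eta$, the box is good. Taking $A'=A+1$ closes the induction for large $M$. Any larger $A'$ works once $L$ is large enough. ∎

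The proposition yields an infinite-volume bound. Let $\mathcal B_R(x)$ be the event that $\Lambda_R(x)$ is not good, and put
$$Y_x=CM^{6\eta}\Big(1+\sum_{R=1,2,4,\dots}R\,1_{\mathcal B_R(x)}\Big).$$
We claim that
$$u(i,y)\le Y_{[i]}^{1/2}e_b([i]-y),\qquad\text{and hence}\qquad B_i:=\sum_yu(i,y)^2\le CY_{[i]}. \tag{14}$$
To see this, take $[i]=0$ and suppose that $\Lambda_R$ and $\Lambda_{2R}$ are good. The difference $u_{\Lambda_{2R}}(i,y)-u_{\Lambda_R}(i,y)$ is at most $(2MR)^\eta e_a(y)$. For $|y|\le R/2$, (10) also bounds it by $C(MR)^{3\eta}R^{d-1-2a}$. Use the first bound for $|y|\ge\sqrt R/2$ and the second otherwise. The difference is then at most $CM^{3\eta}R^{-1/10}e_b(y)$. Summing from the first scale beyond which all boxes are good proves (14).

### The averaged correlation function

Let $\Theta$ be the probability distribution proportional to $e_{\nu+d+1}$.

**Proposition 4.** *Assume $\mathsf H(\tau,2C_0)$, with $M$ large. On $[0,\tau)$,*
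$$|g'-D*g*g|\le M^{-1/4}\,\Theta*g*g,\qquad |\chi'-\chi^2|\le CM^{-1+6\eta}\chi^2. \tag{15}$$

*Proof.* Fix $z$, and define
$$T(y)=\sum_x\mathbb E[\Gamma(0,x)\Gamma(x+y,z)],\qquad T_*=\frac1M\sum_k\mathbb E[u(k,0)u(k,z)],\qquad \bar T=\sum_y\Theta(y)T(y).$$
These quantities are at most $M\chi$. This also justifies passing from finite boxes to infinite volume in (4).

Apply (8) to both factors in $T_*$ and average over the edges at $k$. This gives $T_*\le C\sum_{|y|\le2}T(y)+\gamma t^2T_*$, so $T_*\le C\bar T$.

If $k,l\in\Lambda=\Lambda_{R+1}(x)$, then (7) and independence give
$$\mathbb E[1_{\mathcal B_R(x)}u(k,0)u(l,z)]\le(MR)^{-A}M^2\sum_{y,y'\in\Lambda}\mathbb E[\Gamma(y,0)\Gamma(y',z)].$$
Summing over $x$ and $R$ yields the following rule. Inserting into $T_*$, or into $T(y)$ with $|y|\le1$, a factor $Y$ attached to the summation cell or to a neighbor of it gives at most $CM^{6\eta}\bar T$.

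By (4) and (5), $M\nabla_{kl}\Gamma(0,x)\le u(k,0)u(l,x)+u(l,0)u(k,x)$. Apply (P1), sum over $x$ by Cauchy–Schwarz, and use (14) and the rule. Together with FKG, this gives
$$0\le T(y)-g*g(z-y)\le CM^{-1+6\eta}\,\bar T .$$
In particular $\bar T\le2\,\Theta*g*g(z)$.

Next, (4) and (5) give $g'(z)=\sum_yD(y)T(y)-E$, where
$$0\le E\le\frac1{M^2}\sum_v\mathbb E[u(v,0)u(v,z)B_v]+\frac2{M^2}\sum_{k,l}D([k]-[l])\,\mathbb E[u(k,0)G(k,l)u(l,z)].$$
By the rule, the first term is at most $CM^{-1+6\eta}\bar T$. In the second, the pairs with $G(k,l)\le M^{-1/2}$ contribute at most $CM^{-1/2}\bar T$. Each cell contains at most $M^{1/2}B_k$ other sites $l$, and for these we use $G(k,l)u(l,z)\le u(k,z)$. They contribute at most $CM^{-1/2+6\eta}\bar T$. This proves the first inequality.

For the second inequality, sum over $z$ and put $U(k)=\sum_jG(k,j)$. By translation invariance and $2U(k)U(l)\le U(k)^2+U(l)^2$, the last term sums to at most $2M^{-1}\mathbb E[U(k)^2B_k]$. By the rule, this is at most $CM^{-1+6\eta}\chi^2$. ∎

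**Proposition 5.** *There is $C_0$, independent of $M$, such that for large $M$ the bounds (15) on $[0,\tau)$ imply $\mathsf H(\tau,C_0)$.*

*Proof.* Put $\varepsilon=M^{-1/4}$, $\zeta=1/\nu$ and $D_+=D+\varepsilon\Theta$. Integrating $\chi'\ge\chi^2/2$ gives $(\tau-s)\chi_s\le2$. We use $v=\log\chi$ as the time variable.

*Moments.* For even $j$ with $2\le j\le\nu$, the moments $\mu_j=\sum x_1^jg(x)$ satisfy
$$\frac{d\mu_j}{dv}\le(2+5\varepsilon)\mu_j+\frac C\chi\max\mu_{j_1}\mu_{j_2}.$$
The maximum is over even $j_1,j_2<j$ with $j_1+j_2\le j$, and $\mu_0=\chi$. By induction, $\mu_j\le C\chi^{1+j(1/2+\zeta)}$. The case $j=\nu$ is the second bound in $\mathsf H$.

*Fourier transform.* Fix $k\in[-\pi,\pi]^d$ and put $y=\hat g(k)/\chi$. Then $dy/dv=\hat Dy^2-y+O(\varepsilon)$, so $y\ge-\frac12$ at all times. Test (15) against $1-\cos k\cdot x$, and use $1-\hat\Theta\le C(1-\hat D)$. This gives
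$$\frac{d(1-y)}{dv}\ge(1-C\varepsilon)\big[1-y^2+(1-\hat D)y^2\big]-(1-y).$$
Whenever $1-y\le\zeta/2$, the right side is at least $(1-\zeta)(1-y)+c|k|^2$. Consequently $|y|\le1-\zeta/2$ once $\chi^{1-\zeta}\ge C|k|^{-2}$.

Iterating $g'\le(D_+*g)*g$ bounds $g_s$ pointwise by the convolution exponential of $\int_0^sD_+*g_{s'}\,ds'$. The Fourier transform of this exponential is positive, and by the preceding paragraph it is at most
$$C\chi^{1+C\varepsilon}(1+\chi^{1-\zeta}|k|^2)^{-\zeta/2}.$$
Fix an integer $n>d/\zeta$. For small $\varepsilon$ we obtain $\|g^{*n}\|_\infty\le C\chi^{n-d/2+d\zeta}$. Split a convolution of $2n$ factors into two halves, one of which must cover half the distance. The moment bound then gives, with $r=2n-1$,
$$D_+^{*r}*g^{*2n}(x)\le C\chi^{2n-d/2+d\zeta}\big(1+|x|\chi^{-1/2-\zeta}\big)^{-\nu}.$$

*Pointwise bound.* Repeated integration of $(g^{*j})'\le jD_+*g^{*(j+1)}$ gives
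$$g_\tau\le\sum_{j<r}\tau^jD_+^{*j}+r\int_0^\tau(\tau-s)^{r-1}D_+^{*r}*g_s^{*2n}\,ds .$$
The sum is at most $Ce_\nu$. Since $\tau-s\le2/\chi_s$ and $ds\le2\,d\chi/\chi^2$, the integral is at most
$$C\int_1^\infty\chi^{-d/2+d\zeta}\big(1+|x|\chi^{-1/2-\zeta}\big)^{-\nu}d\chi\le C(1+|x|)^{-(d-2-4d\zeta)}\le Ce_a(x).\qquad∎$$

We can now close the bootstrap. Let $[0,\tau_*)$ be the set of $\tau<\gamma^{1/4}$ for which the hypothesis of Lemma 1 holds for some $R$. On this interval, exponential decay is locally uniform, so the best constant in $\mathsf H$ is continuous in $\tau$. It starts at $1$, and by Propositions 4 and 5 it cannot enter $(C_0,2C_0]$. Thus (15) holds on $[0,\tau_*)$, which forces $\tau_*<\gamma^{1/4}$.

If $\chi$ stayed bounded as $\tau\uparrow\tau_*$, the moment bound would give the hypothesis of Lemma 1 at $\tau_*$. That hypothesis is an open condition, so this is impossible. Therefore $\tau_*=\tau_c$, Proposition 3 holds for all $\tau\le\tau_c$, and
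$$\chi=\frac{1+O(M^{-1+6\eta})}{\tau_c-\tau}. \tag{16}$$

### Local magnetizations

**Proposition 6.** *For every $p$ there is $C=C(p,M)$ such that $\|m_i\|_p\le C\,m(\beta,h)$ for all $\beta\le\beta_c$ and $0<h\le1$.*

*Proof.* Constants may depend on $M$ here. Let $p\ge2$ and $n_p=\|m_i\|_p$. If $X$ is determined by the edges in a box of radius $R$ containing $i$, then (7) gives
$$\|Xm_i\|_p\le CR^d\,\|X\|_p\,n_p. \tag{17}$$
By Proposition 3, it follows that $\|Y_{[k]}m_l\|_p\le C_pn_p$ whenever $k$ and $l$ lie in neighboring cells.

Take $[i]=0$ and put $F=M^{-1}\sum_lQ_\ell([l])m_l$. If the cell $0$ is $\ell$-regular, then $m_i\le Ch\ell^d+F$ by (10) and (11). By (17), the complementary event contributes at most $n_p/4$ to $\|m_i\|_p$ when $\ell$ is large.

By (4), (6) and (14), $\|\nabla_{kl}F\|_p\le C_p(Q_\ell*e_b)([k])\,n_p$. By (12), $\|Q_\ell*e_b\|_2\le C\ell^{10\eta-1/8}$. So (P3) gives $\|F-\mathbb EF\|_p\le n_p/4$ for a large fixed $\ell$. Hence $n_p\le C(h+m)$, and $m\ge\tanh h$ finishes the proof. ∎

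## 3. Applications

### 3.1 The critical temperature

The first assertion of (c) follows from (16). To prove (3), we compute $\chi$ at $\tau=1-M^{-c_1}$, for a small constant $c_1>0$, and we choose $\eta\le c_1/12$. Put $\chi_0=1/(1-\tau)$ and $U(i)=\sum_jG(i,j)$. In exponents of the form $Cc_1$, the constant $C$ does not depend on $c_1$.

*Counting loops.* Let $W(i,j)=\sum_\pi t^{|\pi|}$, summed over self-avoiding paths from $i$ to $j$ of length at most $n_0=M^{2c_1}$. Consider a bounded number of such paths whose union is connected, contains a given site, and has cyclomatic number $r$. This union subdivides a multigraph with $O(r+1)$ edges, so it has at most $n_0^{C(r+1)}$ possible shapes. Every edge carries at least one factor $t$, and $\tau<1$. Summing along a spanning tree shows that each shape has expected weight at most $M^{-r}$. The total weight at cyclomatic number $r$ is therefore at most
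$$n_0^{C(r+1)}M^{-r}. \tag{18}$$

Iterating (8) bounds $G$ by the sum over all self-avoiding paths, and those longer than $n_0$ have expected total weight at most $\chi_0\tau^{n_0}$. Also $\|U(i)\|_8\le M^C$, because $u\le M$ and $g(x)\le\chi_0\tau^{|x|}$. With (16) and (18), these facts give
$$\Big\|U(i)+\sum_jW(i,j)\Big\|_4\le M^{Cc_1},\qquad \mathbb E\sum_j|W-G|(i,j)\le\chi_0-\chi+2\chi_0\tau^{n_0}\le M^{-1+Cc_1}. \tag{19}$$

*The cavity equation.* Multiply the intensities of the edges at $i$ by $s\in[0,1]$, and write $\mathbb E_s$ for the resulting expectation. Its density with respect to $\mathbb P$ is at most $e^\gamma$. Let $l$ and $l'$ be independent uniform sites in the cells adjacent to $[i]$, and put $\varphi(x)=x/(1+tx)$. By (4) and (5),
$$\partial_s\mathbb E_sU(i)=\tau\,\mathbb E_sU(l)-\tau A_s,\qquad A_s=\mathbb E_s\big[\varphi(G(i,l))\,(U(i)+tU(l))\big],$$
$$\partial_s\mathbb E_sU(l)=\tau B_s+O(M^{-2}\mathbb EU^4),\qquad B_s=\mathbb E_s\big[G(i,l)U(l')+G(l,l')U(i)\big].$$
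The error term contains $V$ and the correction from the denominator in (4). Integrating over $s$ gives
$$(1-\tau)\chi=1-\int_0^1(\tau A_s+\tau^2sB_s)\,ds+O(M^{-2+Cc_1}). \tag{20}$$

The average over $l$ supplies a factor $1/M$ in $A_s$ and $B_s$. By (19), translation invariance and Hölder's inequality, replacing $G$ by $W$ in them costs $O(M^{-3/2+Cc_1})$.

Now regard $il$ and $il'$ as auxiliary edges of intensity $D/M$. By (18), shapes with two or more loops contribute $O(M^{-2+Cc_1})$. The same bound lets us drop the constraint that the sites of a shape be distinct. It also lets us apply $\varphi$ to each path separately, since
$$\Big|\varphi\Big(\sum x_\pi\Big)-\sum\varphi(x_\pi)\Big|\le C\sum_{\pi\ne\pi'}x_\pi x_{\pi'} .$$

Only one-loop shapes remain. Put $\chi_0(s)=1+s\tau\chi_0$. The expected number of paths of length $n$ from $i$ to $l$ is $s\gamma^np_{n+1}/M$. A second path, starting at $i$ or at $l$, follows the first for some steps and then leaves it. So, up to the errors above,
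$$\tau A_s=\frac sM\sum_{n\ge2}\tau^np_n\Big[\chi_0(s)+2\chi_0\,\frac{t+\dots+t^{n-1}}{1+t^n}\Big],\qquad \tau^2B_s=\frac1M\sum_{n\ge2}\tau^np_n\big[s\tau\chi_0+\chi_0(s)\big].$$
Since $\int_0^1s\,[2\chi_0(s)+s\tau\chi_0]\,ds=\chi_0$, equation (20) becomes
$$\frac1\chi=1-\tau+\frac{\Sigma(\tau)}M+O(M^{-3/2+Cc_1}),\qquad \Sigma(\tau)=\sum_{n\ge2}\tau^np_n\,\frac{1+t+\dots+t^n}{1+t^n}.$$
Comparison with (16) gives $\tau_c=1+\Sigma(\tau)/M+O(M^{-1-c_1/2})$ when $c_1$ is small. Finally, $\Sigma(\tau)=\Sigma(1)+O(1-\tau)$, because $\sum np_n<\infty$ for $d>4$. This is the convergence condition found in [2]. Setting $t=1/\gamma$ proves (3). ∎

As $\gamma\downarrow1$, the coefficient of $p_n$ in (3) tends to $(n+1)/2$. For $n\ge3$ this is the coefficient that van der Hofstad and Sakai obtained for spread-out percolation [18].

### 3.2 The equation of state

From now on $M$ is fixed and constants may depend on it.

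*Lower bound.* Let $\beta<\beta_c$. Letting $h\downarrow0$ in Proposition 6 gives $\mathbb EU^4\le C\chi^4$. In a finite box, the Lee–Yang theorem expresses the total magnetization as $\sum_n2h/(\theta_n^2+h^2)$, with real $\theta_n$. This is at least its third-order Taylor polynomial in $h$. The tree bound in (5) therefore gives
$$m(\beta,h)\ge h\chi-Ch^3\chi^4 .$$
Decrease $\beta$, if necessary, until $\chi$ is a small multiple of $h^{-2/3}$. With (16) and monotonicity in $\beta$, this proves the lower bound in (2) for small $h$. For other $h$, use $m\ge\tanh h$.

*Upper bound.* Let $\beta\ge\beta_c/2$, and put $\mathcal M=\sum_{i\in\Lambda}m_i$ in a finite box with $|\Lambda|$ sites. Treat each pair as one edge of coupling $\beta\omega_{kl}$, and examine ghost edges first. Stopping the backbone at $j$ or at $\mathfrak g$ gives
$$\langle\sigma_i\sigma_j\rangle=\sum_{\pi:i\to j}\rho(\pi)+\sum_{\pi:i\to\mathfrak g,\ j\notin\pi}\rho(\pi)\,m_j^{\bar\pi}.$$
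Appending the edge $j\mathfrak g$ multiplies $\rho(\pi)$ by at least $\frac12\tanh h$. Hence the first term, summed over $j$, is at most $2m_i/\tanh h$.

In the second term, condition on the couplings of $\bar\pi$. The factor $\rho(\pi)$ decreases in the remaining couplings and $m_j^{\bar\pi}$ increases in them. By FKG, this term has expectation at most $\mathbb Em_i\,\mathbb Em_j$. Since $m_im_j\le\langle\sigma_i\sigma_j\rangle$, we obtain $\operatorname{Var}\mathcal M\le C\,\mathbb E\mathcal M/h$.

By (4) and Cauchy–Schwarz, with $|\omega|$ the number of edges,
$$t\,\partial_\beta\mathbb E\mathcal M\le\sum\lambda_{kl}\mathbb E\nabla_{kl}\mathcal M=\operatorname{Cov}(\mathcal M,|\omega|)\le C\big(|\Lambda|\,\mathbb E\mathcal M/h\big)^{1/2}.$$
Thus $\sqrt{m(\beta,h)}$ is $Ch^{-1/2}$-Lipschitz in $\beta$. Also $m(\beta_c-\delta,h)\le h\chi(\beta_c-\delta)\le Ch/\delta$. Taking $h=\delta^{3/2}$ gives
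$$m(\beta_c+\delta,\delta^{3/2})\le C\delta^{1/2}$$
for small $\delta$. Together with monotonicity and $m\le h\chi$, this proves the upper bounds in both (1) and (2). ∎

### 3.3 The ordered phase

It remains to prove the lower bound in (1).

By Proposition 6, the variables $m_i/m$ at $\beta_c$ are bounded in every $L^p$. Let $w_i$ be a weak limit along a sequence $h\downarrow0$. This is a stationary function of the disorder, with $\mathbb Ew_i=1$ and all moments finite. By (2), $h/m\to0$, so the field term in (10) disappears in the limit. Almost surely, for all finite $S\ni i$ and all large $R$,
$$w_i\le\sum_{k\in S,\,l\notin S}G_{S,\beta_c}(i,k)\,\omega_{kl}\,w_l,\qquad w_i\le\sum_lP_R(i,l)\,w_l. \tag{21}$$
In this subsection $P_R$, $Y$ and regularity all refer to $\beta_c$.

Call $i$ *active* if $w_i\ge\frac12$. This has positive probability. Put
$$m^{\rm a}(\beta,h)=\mathbb E[m_i;\ i\text{ active}].$$
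We first magnetize the system with a field that is an arbitrary fixed power of $\delta$, and then show that this field can be removed.

**Proposition 7.** *Fix $r\ge2$ and $\epsilon\in(0,\frac1{10})$. For small $\delta$, $m^{\rm a}(\beta_c+\delta,\delta^r)\ge c\,\delta^{1/2+3\epsilon}$.*

*Proof.* Put
$$h=\delta^r,\qquad L=\lceil h^{-3}\rceil,\qquad K=\delta^{-\epsilon},\qquad H=(4K^2\delta)^{3/2},\qquad \mu=KH^{1/3}=2K^2\sqrt\delta .$$
By (2) and Proposition 6, the following holds on $\Lambda_{L+1}([i])$ with probability tending to one: all degrees and all $w_l$ are at most $K$, and all $m_l(\beta_c,H)$ are at most $\mu$. Assume this, assume that $i$ is active, and work in the free box $\Lambda=\Lambda_L([i])$.

Move linearly from $(\beta_c,H)$ to $(\beta_c+\delta,H/2)$. By (6), the derivative of $m_j$ along this path is at most
$$\sum_k\langle\sigma_j;\sigma_k\rangle\Big(\delta\sum_l\omega_{kl}m_l-\frac H2\Big).$$
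Since $\delta K\mu=H/4$, this is nonpositive as long as $\max m_l\le2\mu$. By monotonicity, $m_l\le\mu$ throughout $\Lambda$ at field $h$, for all $\beta\le\beta_c+\delta$.

We now use the argument of Duminil-Copin and Tassion [14], with weights. Take two independent sourceless random currents at $(\beta,h)$, where $\beta_c\le\beta\le\beta_c+\delta$. Let $S$ be the set of sites that their sum does not connect to $\mathfrak g$, and write $\mathbf E$ for their expectation. With $G_S=0$ outside $S$, the switching lemma gives
$$\mathbf P(i\in S)=1-m_i^2,\qquad \mathbf E\,G_S(i,k)=\langle\sigma_i;\sigma_k\rangle,\qquad \mathbf E[G_S(i,k)1_{l\notin S}]\le m_l\langle\sigma_i;\sigma_k\sigma_l\rangle .$$
For the last inequality, switch the sources $i,k$ into the first current and condition on the cluster of $i$. On the left, the connection from $l$ to $\mathfrak g$ then has weight $\tilde m_l^2$, where $\tilde m_l\le m_l$ is the magnetization with that cluster removed. The corresponding terms of $\langle\sigma_i;\sigma_k\sigma_l\rangle$ have weight $\tilde m_l$.

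The same representation gives $\langle\sigma_i;\sigma_k\rangle\le(\cosh h)^{-L}$ for $k\in\partial\Lambda$, because at least $L$ ghost edges must carry no current.

On $\{i\in S\}$, the first inequality in (21) gives
$$\tfrac12\le K\sum_{k\in S,\ l\in\Lambda\setminus S}G_S(i,k)\,\omega_{kl}+K^2\sum_{k\in\partial\Lambda}G_S(i,k).$$
Taking expectations, we get $\frac12(1-\mu^2)\le2K\mu\,\partial_\beta m_i+o(1)$. Hence $m_i(\beta_c+\delta,h)\ge\delta/(8K\mu)$, which is the claimed bound. ∎

**Proposition 8.** *Let $I=[\beta_c+\delta,\beta_c+2\delta]$. For small $\delta$ and all $h\le\delta^{160d}$,*
$$\int_I\big[m^{\rm a}(\beta,2h)-m^{\rm a}(\beta,h)\big]\,d\beta\le Ch^{1/4}.$$

*Proof.* Put
$$R=\lceil h^{-1/(16d)}\rceil,\qquad K=R^{1/10},\qquad L=\lceil h^{-2}\rceil,$$
so that $\delta\ge1/K$. Call $k$ *typical* if $[k]$ is $R$-regular and if the degrees, $w$ and $Y$ are all at most $K$ on $\Lambda_{L+1}([k])$. This fails with probability at most $h^{10}$.

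Let $\phi_h$ be the random-cluster measure, with ghost, in a large free box $\Lambda$. Let $S$ be the set of sites not connected to $\mathfrak g$, and $\mathcal C_k$ the cluster of $k$. We use three standard facts [19].

- Given $S$, the configuration in $S$ has the zero-field free law $\phi_S$.
- One has $\phi_h(k\in S,\ |\mathcal C_k|\ge n)\le2e^{-2hn}$.
- The $\beta$-derivative of the probability of an increasing event is at least the expected number of closed pivotal edges of $\omega$.

*Step 1: a target set near each active typical site.* For such a site $k$, with $\Lambda_{L+1}([k])\subset\Lambda$, define
$$f(l)=P_R(k,l)\,1\{P_R(k,l)\ge R^{-2d}\},$$
and let $T_k\subset\Lambda_{R+1}([k])$ be the support of $f$. By (21), (11) and (14),
$$\sum_lf(l)w_l\ge\tfrac14,\qquad \sum_{l,l'}f(l)f(l')G_{\beta_c}(l,l')\le CKR^{19\eta-2}\le\frac1R . \tag{22}$$
The second estimate uses that $e_a$ and $e_b$ are square summable. By the Griffiths inequality and the degree bound,
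$$G_{\Lambda_{R+1}([k]),\beta_c}(k,l)\ge R^{-2d-1}\qquad(l\in T_k). \tag{23}$$

*Step 2: the ghost cluster meets the target.* Let $\mathcal U_k=\{T_k\subset S\}$, and put $\sigma_f=\sum f(l)\sigma_l$. In any zero-field system, the mean of $f(\mathcal C_j)$ is $\langle\sigma_j\sigma_f\rangle$. Its third moment is at most
$$\langle\sigma_j\sigma_f^3\rangle\le3\langle\sigma_f^2\rangle\langle\sigma_j\sigma_f\rangle,$$
by the Lebowitz inequality. Apply this at $\beta_c$ in $S'=S\cap\Lambda_L([k])$. Hölder's inequality, (22) and monotonicity give, on $\mathcal U_k$ and for $\beta\ge\beta_c$,
$$\phi_S(j\leftrightarrow T_k)\ge(R/3)^{1/2}\,(G_{S',\beta_c}f)(j).$$
On the other hand, (21) and (22) give
$$\tfrac14\le K\sum_{j\in S',\ l\in\Lambda\setminus S}(G_{S',\beta_c}f)(j)\,\omega_{jl}+K^2\sum_{j\in\partial\Lambda_L([k])}(G_Sf)(j).$$
The last term involves clusters in $S$ with at least $L/2$ sites, so its expectation is smaller than any power of $h$.

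On $\mathcal U_k$, an edge $jl$ with $j\leftrightarrow T_k$ and $l\notin S$ is closed and pivotal for $\mathcal U_k^c$. Therefore
$$-\partial_\beta\phi_h(\mathcal U_k)\ge cR^{1/2}K^{-1}\big(\phi_h(\mathcal U_k)-h^{10}\big).$$
Since $\delta R^{1/2}/K\ge R^{3/10}$, integration from $\beta_c$ gives
$$\phi_h(\mathcal U_k)\le2h^{10}\qquad(\beta\in I). \tag{24}$$

*Step 3: clusters in $S$ contain few active sites.* Let $k$ be as in Step 1, and suppose that $k\in S$ and that $\mathcal U_k$ fails. Then some site of $T_k$ lies outside $S$. By (23) and (10),
$$R^{-2d-1}\le\sum_{j\in S\cap\Lambda_{R+1}([k])}G_S(k,j)\sum_{l\in\Lambda\setminus S}\omega_{jl}.$$
Multiply by $G_S(i,k)$, use $G_S(i,k)G_S(k,j)\le G_S(i,j)$, and sum over these $k$. The result is
$$\sum_kG_S(i,k)\le CR^{3d+1}\sum_{j\in S,\ l\in\Lambda\setminus S}G_S(i,j)\,\omega_{jl}.$$
The expectation of the last sum counts closed pivotal edges for $i\leftrightarrow\mathfrak g$. It is thus at most $\partial_\beta m_i$, whose integral over $I$ is at most $1$.

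Let $\Pi$ be the number of ordered pairs $(i,k)$ of active sites lying in a common cluster of $S$. For the pairs not yet counted, $k$ is atypical, or $\mathcal U_k$ occurs, or $k$ is close to $\partial\Lambda$. In the first two cases, Cauchy–Schwarz, (24) and the tail bound on $|\mathcal C_k|$ give an expected contribution $O(h^4)$ per site. The third case contributes $o(|\Lambda|)$ as $\Lambda\uparrow\mathbb Z^d$. Hence, for large $\Lambda$,
$$\int_I\mathbb E\,\phi_h(\Pi)\,d\beta\le CR^{3d+1}|\Lambda|\le Ch^{-1/4}|\Lambda|. \tag{25}$$

*Step 4: changing the field.* Let $N_\infty$ count the active sites connected to $\mathfrak g$. Let $N_n$ count the active sites whose cluster contains either $\mathfrak g$ or at least $n$ active sites. Then
$$N_\infty\le N_n\le N_\infty+\Pi/n .$$
Opening one edge increases $N_n$ by at most $2n$. So, if $O$ is the number of open edges, the function $2nO-N_n$ is increasing. Stochastic monotonicity in the field gives
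$$\phi_{2h}(N_n)-\phi_h(N_n)\le2n\,[\phi_{2h}(O)-\phi_h(O)].$$

Ghost edges contribute at most $4h|\Lambda|$ to the bracket. Any other edge $kl$ is open with probability $\frac12(1-e^{-2\beta})(1+\langle\sigma_k\sigma_l\rangle)$. These edges therefore contribute at most $\partial_\beta\log(Z_{2h}/Z_h)$, where $Z_h$ is the partition function in field $h$. Since $0\le\log(Z_{2h}/Z_h)\le h|\Lambda|$, the integral of the bracket over $I$ is at most $5h|\Lambda|$. With (25),
$$\frac1{|\Lambda|}\int_I\mathbb E\,[\phi_{2h}(N_\infty)-\phi_h(N_\infty)]\,d\beta\le10nh+\frac{Ch^{-1/4}}n .$$
Take $n=\lceil h^{-1/2}\rceil$ and let $\Lambda\uparrow\mathbb Z^d$. ∎

To finish, put $h_0=\delta^{160d}$ and sum Proposition 8 over $h=2^{-j}h_0$, $j\ge1$. Since $m^{\rm a}$ increases with $\beta$,
$$m(\beta_c+2\delta,0^+)\ge m^{\rm a}(\beta_c+\delta,h_0)-Ch_0^{1/4}/\delta .$$
By Proposition 7, the right side is at least $c\,\delta^{1/2+3\epsilon}$ for small $\delta$. Larger $\delta$ are covered by monotonicity. This proves (1) and completes the proof of the theorem. ∎

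## Acknowledgments

Several ideas are borrowed. The differential inequality (15) is a disordered counterpart of those in [6, 7]. Deriving decay from such inequalities without a lace expansion is the approach of Duminil-Copin, Markar, Panis and Slade [11]. Allowing a bounded number of defects at each scale is standard in multiscale analysis [20], and (P2) is a variant of the method of typical bounded differences [21]. The upper bound in Section 3.2 follows the reasoning of [12, 22, 23]. The comparison of couplings with fields in Proposition 7 is in the spirit of [24].
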